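# How many time stamps does self-attention need? A delay embedding theorem with few positional labels

Claude

*Autonomous unpublished manuscript*

Takens' theorem recovers an $n$-dimensional state from $2n+1$ consecutive readings of a generic scalar signal, provided their order is known. Unmasked self-attention sees that order only through positional labels. We determine exactly which labellings preserve generic reconstruction, and find the following trade-off for large $n$.

| Distinct positional labels | Shortest window |
|---|---|
| $1$ | No length suffices |
| $2$ | $(4+o(1))\,n$ |
| Any fixed $q\ge2$ | $\big(\frac{2q}{q-1}+o(1)\big)\,n$ |
| $C\sqrt{\log n}$ | Exactly $2n+1$ |

The least number of labels that attains $2n+1$ is $(\log n)^{1/2+o(1)}$.

**Outline.** 1. Background. 2. Framework and reconstruction analysis. 3. Main results and examples. 4. Summary and future work.

## 1.1 AttnPINNs

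The AttnPINNs of Song [1] evaluate a pre-trained network $u_p$ on the window

$$u_p(\boldsymbol x,t-N\Delta t),\ \dots,\ u_p(\boldsymbol x,t-\Delta t).$$

The tokens are lifted linearly and passed through residual self-attention blocks. The solution is then read from the last token. The coordinates $(\boldsymbol x,t)$ enter only through this window, so the network works in delay coordinates.

The convergence argument in [1] has a block imitate an Adams–Bashforth step. This requires positional information. For example, the three-step weights $(23,-16,5)/12$ distinguish the two older tokens, whereas the architecture as described is symmetric in all tokens except the last.

**Question.** How much positional information must be added for the window to determine the state?

[1] J. Song (supervised by Z. Yan), AttnPINNs: Physics-informed neural networks under the self-attention mechanism for solving PDEs, talk, Brown University, 2024.

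## 1.2 Earlier work

**(I) Delay embeddings.**

- Generic reconstruction from $2n+1$ readings (Takens; Aeyels, 1981) [2].
- Fractal and almost-everywhere versions (Sauer, 1991; Barański, 2020) [3].
- Reconstruction after erasures at known positions (Choi, 2026) [4].

In these results every reading carries its exact time stamp.

**(II) Shuffled measurements.**

- A vector in $\mathbb R^n$ is determined by $2n$ shuffled generic linear measurements (Unnikrishnan, 2018; see also Tsakiris, 2019) [5].

We borrow the idea of computing ranks from the cycles of a permutation. The answer for delays is different, because two states on one orbit share readings.

**(III) Expressivity of attention.**

- Universality on sets through power sums (Zaheer, 2017) [6].
- Universality on sequences, and time-delay transformers, with a different encoding at every position (Yun, 2020; Alcalde, 2026) [7].

**(IV) Words and their shifts.**

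- Cycle packings measure the number of interchanges between two words (Amir, 2009) [8].
- A $q$-letter sequence agrees with suitable shifts of itself in a fraction at least $1/q-o(1)$ of its positions (Grant, 2008) [9].

The second result counts only the loops in the graphs below, and alone gives no obstruction beyond $2n$. Our main estimate also controls cycles of length two.

[2] F. Takens, Lecture Notes in Math. 898 (1981); D. Aeyels, SIAM J. Control Optim. 19 (1981).
[3] T. Sauer, J. Yorke, M. Casdagli, J. Stat. Phys. 65 (1991); K. Barański, Y. Gutman, A. Śpiewak, arXiv:1811.05959.
[4] U J. Choi, arXiv:2611.35444.
[5] J. Unnikrishnan, S. Haghighatshoar, M. Vetterli, arXiv:1512.00115; M. Tsakiris, L. Peng, arXiv:1901.07852.
[6] M. Zaheer et al., Deep Sets, NeurIPS 2017.
[7] C. Yun et al., Are Transformers universal approximators of sequence-to-sequence functions?, ICLR 2020; A. Alcalde, M. Widhalm, E. Yılmaz, arXiv:2602.08478.
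[8] A. Amir, T. Hartman, O. Kapah, A. Levy, E. Porat, SIAM J. Comput. 39 (2009).
[9] E. Grant, J. Shallit, T. Stoll, arXiv:0812.3186.

## 2.1 The framework of labelled AttnPINNs

**Component 1: Sequence operator.** Let $X$ be a smooth manifold of dimension $n\ge1$ without boundary. Let $\varphi$ be a smooth diffeomorphism of $X$, and let $\Omega\subset X$ be compact. For an observable $h:X\to\mathbb R^m$, put

$$y_j(z)=h(\varphi^jz).$$

The window is $(y_0,\dots,y_L)$, of length $N=L+1\ge2$. The read-out token is $y_0$.

The setting of [1] is $X=\mathbb R^{d+1}$, $\Omega=\Omega_0\times[0,T]$, $\varphi(\boldsymbol x,t)=(\boldsymbol x,t-\Delta t)$ and $h=u_p\circ\varphi$. The setting of Takens is a compact manifold $X=\Omega$.

**Component 2: Labels and lifting.** Write $[q]=\{1,\dots,q\}$. Fix a word $c=(c_1,\dots,c_L)\in[q]^L$ and set $c_0=1$. The lifted tokens are

$$U^{(0)}_j=y_jW+\mathbf v_{c_j},$$

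where $W$ and $\mathbf v_1,\dots,\mathbf v_q$ are trainable. The case $q=1$ carries no positional information, as in [1].

**Component 3: Attention and output.** Apply $M$ unmasked blocks $U\mapsto U+\mathrm{Attn}(U)$, with tokenwise key, query and value networks $\mathcal F_k,\mathcal F_q,\mathcal F_v$. The output is $\mathcal P(U_0^{(M)})$ for a network $\mathcal P$.

All widths are unrestricted, and the activation is continuous and nonpolynomial. Such feedforward networks approximate every continuous map uniformly on compact sets (Leshno, Lin, Pinkus and Schocken, Neural Netw. 6, 1993).

## 2.2 Reconstruction analysis

**Problem setup:**

Let $S_c$ be the group of permutations $\pi$ of $\{0,\dots,L\}$ with $\pi(0)=0$ and $c_{\pi(j)}=c_j$ for all $j$. Distinct points $z,z'\in\Omega$ *collide* if, for some $\pi\in S_c$,

$$y_j(z')=y_{\pi(j)}(z),\qquad 0\le j\le L. \tag{1}$$

We say that $h$ *reconstructs* if there are no collisions. We give $C^\infty(X,\mathbb R^m)$ the topology of uniform convergence of all derivatives on compact sets. *Generic* means belonging to a countable intersection of open dense sets.

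**Assumption 1.** *The map $\varphi$ has at most countably many periodic points, and there is a point $z_0$ with $z_0,\varphi z_0,\dots,\varphi^Nz_0\in\operatorname{int}\Omega$.*

This holds in the setting of [1] when $N\Delta t<T$. It also holds on a compact manifold $X=\Omega$ when all periodic points are hyperbolic, which is generic by the Kupka–Smale theorem.

**The ability of labelled attention:**

The first lemma adapts the power-sum argument of [6].

**Lemma 1.** *For continuous $h$, the network outputs are dense in $C(\Omega,\mathbb R^m)$ if and only if $h$ reconstructs.*

**Proof:** Attention commutes with permutations of tokens. Hence every network takes equal values at colliding points, which rules out density.

Conversely, take $M=1$, $U_j^{(0)}=(y_j,c_j,0)$ and $\mathcal F_k=\mathcal F_q=0$. Let $\psi$ list all monomials of degree at most $N$ in $m+1$ variables, and first set $\mathcal F_v(y,a,\cdot)=(0,0,\psi(y,a))$. Then

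$$U_0^{(1)}=\Big(y_0,\ 1,\ \frac1N\sum_{j=0}^L\psi(y_j,c_j)\Big).$$

These sums determine the multiset of pairs $(y_j,c_j)$. Indeed, given two candidate multisets, choose a linear functional injective on their union and apply Newton's identities.

If $h$ reconstructs, $U_0^{(1)}$ is therefore a continuous injection of the compact set $\Omega$. By Tietze's theorem, any continuous target equals $\mathcal P\circ U_0^{(1)}$ for some continuous $\mathcal P$. Approximate $\mathcal P$ by a network, and then approximate $\mathcal F_v$. □

**The cycle number of a word:**

For $1\le k\le L$, let $G_k$ be the directed multigraph on $[q]$ with edges

$$e_j:c_j\to c_{j+k},\qquad 1\le j\le L-k.$$

Let $\nu_k$ be the largest number of edge-disjoint directed cycles in $G_k$, with loops counted as cycles. Define

$$\nu(c)=\max_{1\le k\le L}\nu_k.$$

When $z'=\varphi^kz$, system (1) says that the following linear map vanishes:

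$$\Lambda_{k,\pi}(y_0,\dots,y_{L+k})=(y_{j+k}-y_{\pi(j)})_{j=0}^L.$$

**Lemma 2.** $\displaystyle\min_{\pi\in S_c}\operatorname{rank}\Lambda_{k,\pi}=m(N-\nu_k)$.

**Proof:** Draw the $N$ arcs $\pi(j)\to j+k$ on $\{0,\dots,L+k\}$. All in-degrees and out-degrees are at most one, so the components are paths and cycles. Equations along a path are independent, and each cycle has exactly one redundant vector equation. If there are $\gamma$ cycles, the rank is $m(N-\gamma)$.

A cycle is a cyclic list of distinct indices $j_1,\dots,j_s$ with $\pi(j_{i+1})=j_i+k$. Since $\pi(0)=0$, all these indices lie in $[1,L-k]$. Since $\pi$ preserves labels, $c_{j_{i+1}}=c_{j_i+k}$. Thus $e_{j_1},\dots,e_{j_s}$ is a closed trail in $G_k$, and it contains a cycle. Different components use different edges, so $\gamma\le\nu_k$.

Conversely, take $\nu_k$ edge-disjoint cycles in $G_k$. Along each of them define $\pi(j_{i+1})=j_i+k$. This is a label-preserving partial injection of $[L]$. Extending it within each label class gives $\pi\in S_c$ with $\gamma\ge\nu_k$. □

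We also need a standard general-position argument.

**Lemma 3.** *Let $Y$ be a manifold, and let $\psi_1,\dots,\psi_s:Y\to X$ be smooth maps whose values are pairwise distinct at each point. Let $\Lambda$ be a linear map on $(\mathbb R^m)^s$ of rank greater than $\dim Y$. Then, for generic $h$, the map $\Lambda(h\circ\psi_1,\dots,h\circ\psi_s)$ has no zero.*

**Proof:** Cover $Y$ by countably many compact sets $Q$ for which the sets $\psi_i(Q)$ are disjoint. Having no zero on $Q$ is an open condition on $h$.

For density, take bump functions $\chi_i$ equal to $1$ on $\psi_i(Q)$ and to $0$ on the other sets. Adding $\sum_i\chi_ia_i$ to $h$ translates the map on $Q$ by $\Lambda(a_1,\dots,a_s)$. The image of $Q$ has measure zero in $\operatorname{im}\Lambda$, so arbitrarily small translations avoid zero. □

**Reconstruction theorem:**

**Theorem 1.** *Suppose Assumption 1 holds. A generic smooth $h$ reconstructs if and only if*

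$$mN>2n\qquad\text{and}\qquad m\big(N-\nu(c)\big)>n. \tag{2}$$

*If (2) fails, there is a smooth $h_0$ such that every continuous $h$ sufficiently close to $h_0$, uniformly on $\bigcup_{j=0}^L\varphi^j\Omega$, has a collision.*

**Proof:** Assume (2). Collision is a symmetric relation, so the following cases cover all pairs. In each case we apply Lemma 3 for every $\pi\in S_c$.

1. *Both points are periodic.* Fix one of the countably many pairs and let $Y$ be a point. The equation $h(z)=h(z')$ has rank $m>0$.

2. *Only $z$ is periodic.* Fix $z$. Let $Y$ be the open set of $z'$ whose $N$ window points are distinct and avoid the orbit of $z$. System (1) has rank $mN>n$.

3. *Neither is periodic, and $z'\ne\varphi^kz$ for all $|k|\le L$.* Let $Y\subset X^2$ be the open set where the $2N$ window points are distinct. The rank is $mN>2n$.

4. *Neither is periodic, and $z'=\varphi^kz$ with $1\le k\le L$.* Let $Y\subset X$ be the open set where $z,\dots,\varphi^{L+k}z$ are distinct. By Lemma 2, the rank is at least $m(N-\nu(c))>n$.

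Intersecting countably many generic sets proves sufficiency.

For necessity, perturb $z_0$ so that it is nonperiodic. Choose a closed coordinate ball $B$ about it such that the sets $\varphi^iB$, $0\le i<2N$, are disjoint, and lie in $\Omega$ for $i\le N$. Identify $B$ with the unit ball of $\mathbb R^n$. By choosing $h_0$, we may prescribe $y_0,\dots,y_{2N-1}$ on $B$ to be arbitrary linear maps.

If $m(N-\nu_k)\le n$ for some $k$, take $\pi$ attaining the minimum in Lemma 2 and put

$$D_h(\xi)=\Lambda_{k,\pi}\big(y_0(\xi),\dots,y_{L+k}(\xi)\big)\in\operatorname{im}\Lambda_{k,\pi}.$$

If instead $mN\le2n$, put

$$D_h(\xi,\xi')=\big(y_{N+j}(\xi')-y_j(\xi)\big)_{j=0}^L\in\mathbb R^{mN}.$$

In either case we can make $D_{h_0}$ a linear surjection onto the indicated space. Restrict to a ball in a subspace on which it is an isomorphism. For $h$ close to $h_0$, the map $D_{h_0}^{-1}(D_{h_0}-D_h)$ sends this ball into itself. Brouwer's theorem gives a fixed point, which is a zero of $D_h$. This zero is a collision between $\xi$ and $\varphi^k\xi$, or between $\xi$ and $\varphi^N\xi'$. □

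## 3.1 Main results

By Theorem 1, the best labelling minimizes $\nu(c)$. For $k\in\mathbb Z$, define

$$P_k(a,b)=\frac1L\#\{j:\ j,j+k\in[L],\ c_j=a,\ c_{j+k}=b\},$$

$$\lambda_k=\operatorname{tr}P_k,\qquad A_k=P_k-P_k^\top.$$

Thus $\lambda_k$ measures repetition at lag $k$, and $A_k$ measures asymmetry under time reversal. Note that $\lambda_0=1$ and $P_{-k}=P_k^\top$. Matrix norms and inner products are Frobenius, and logarithms are natural.

**Lemma 4.** *For $1\le k\le L$ and every antisymmetric matrix $g$ with entries in $[-1,1]$,*

$$1-\frac kL+\lambda_k-\frac q2\|A_k\|\ \le\ \frac{2\nu_k}L\ \le\ 1-\frac kL+\lambda_k-\frac13\langle g,P_k\rangle. \tag{3}$$

**Proof:** Use all loops and as many cycles of length two as possible. This gives

$$\frac{2\nu_k}L\ge2\lambda_k+2\sum_{a<b}\min\{P_k(a,b),P_k(b,a)\}=1-\frac kL+\lambda_k-\frac12\sum_{a,b}|A_k(a,b)|.$$

Cauchy–Schwarz yields the lower bound.

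For the upper bound, give each edge $a\to b$ the positive weight $1+\mathbf 1_{a=b}-g(a,b)/3$. Loops and cycles of length two have weight exactly $2$. Longer cycles have weight at least $3\cdot\frac23=2$. Hence $2\nu_k$ is at most the total weight. □

### 3.1.1 Every long word has a nearly reversible lag

Taking high powers of a positive definite kernel is a classical device from coding theory (Welch, IEEE Trans. Inform. Theory 20, 1974). Here we combine it with exchangeability of frequencies to bound asymmetry by repetition.

**Lemma 5.** *Let $H\ge1$ and $\ell\ge2$ be integers, and let $w_k=\max\{1-|k|/H,0\}$. Then*

$$\sum_kw_k\lambda_k^{\ell-2}\|A_k\|^2\le\frac2{\ell-1}\sum_kw_k\lambda_k^\ell. \tag{4}$$

**Proof:** Put $f_a(\theta)=L^{-1/2}\sum_{j\in[L]:\,c_j=a}e^{ij\theta}$ and $|f|^2=\sum_a|f_a|^2$. Then

$$P_k(a,b)=\int_0^{2\pi}e^{ik\theta}f_a\overline{f_b}\,\frac{d\theta}{2\pi}.$$

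The measure $d\sigma=|f|^2d\theta/2\pi$ is a probability measure. Define the real matrix

$$J(\theta)_{ab}=\frac{2\operatorname{Im}(f_a\overline{f_b})}{|f|^2},$$

with $J=0$ where $f=0$. We have

$$\lambda_k=\int e^{ik\theta}\,d\sigma,\qquad A_k=i\int e^{ik\theta}J\,d\sigma.$$

Also $\|J\|^2\le2$, because

$$\sum_{a,b}\big(\operatorname{Im}f_a\overline{f_b}\big)^2=\tfrac12\Big(|f|^4-\Big|\sum_af_a^2\Big|^2\Big).$$

Let $\theta_1,\dots,\theta_\ell$ be independent with law $\sigma$. Set $J_s=J(\theta_s)$ and

$$\Phi=\sum_kw_ke^{ik(\theta_1+\dots+\theta_\ell)}.$$

This is a Fejér kernel, so $\Phi\ge0$. Independence gives

$$\mathbb E\Phi=\sum_kw_k\lambda_k^\ell,\qquad \mathbb E\big[\Phi\langle J_1,J_2\rangle\big]=-\sum_kw_k\lambda_k^{\ell-2}\|A_k\|^2.$$

Since $\Phi$ is symmetric in the frequencies,

$$0\le\mathbb E\big[\Phi\,\|J_1+\dots+J_\ell\|^2\big]\le2\ell\,\mathbb E\Phi+\ell(\ell-1)\,\mathbb E\big[\Phi\langle J_1,J_2\rangle\big].$$

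Rearranging proves (4). □

**Lemma 6.** *Let $q\ge2$, let $\ell\ge q^2+1$ be an integer, and let $L\ge(2q)^{2\ell}$. Every $c\in[q]^L$ satisfies*

$$\frac{2\nu(c)}L\ge1+\frac1q-\frac1{\sqrt{\ell-1}}-\frac4{\sqrt L}. \tag{5}$$

**Proof:** Take $H=\lceil\sqrt L\rceil+1\le2\sqrt L$, and put

$$\mu_s=\sum_{0<|k|<H}w_k\lambda_k^s.$$

In particular, $\mu_0=H-1\ge\sqrt L$.

For $i\in\mathbb Z$, let $b_{i,a}$ count the occurrences of $a$ at positions in $[i,i+H-1]\cap[L]$. Then

$$\sum_{i,a}b_{i,a}=HL,\qquad \sum_{i,a}b_{i,a}^2=HL(1+\mu_1).$$

At most $q(L+H)$ terms are nonzero. Cauchy–Schwarz gives $1+\mu_1\ge HL/(q(L+H))$, and therefore

$$\tau:=\frac{\mu_1}{\mu_0}\ge\frac1q-\frac H{qL}-\frac1H\ge\frac1q-\frac2{\sqrt L}\ge\frac1{2q}.$$

Jensen's inequality gives $\mu_\ell\ge\mu_0\tau^\ell\ge1$. Log-convexity of moments gives $\mu_\ell/\mu_{\ell-1}\ge\tau$.

By Cauchy–Schwarz and (4),

$$\sum_{k\ne0}w_k\lambda_k^{\ell-1}\|A_k\|\le\Big(\mu_\ell\cdot\frac{2(1+\mu_\ell)}{\ell-1}\Big)^{1/2}\le\frac{2\mu_\ell}{\sqrt{\ell-1}}.$$

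Consequently, the average of $\lambda_k-\frac q2\|A_k\|$ over $k\ne0$, with weights $w_k\lambda_k^{\ell-1}$, is at least

$$\frac{\mu_\ell}{\mu_{\ell-1}}\Big(1-\frac q{\sqrt{\ell-1}}\Big)\ge\frac1q-\frac1{\sqrt{\ell-1}}-\frac2{\sqrt L}.$$

The averaged quantity is even in $k$, so it is at least this large for some $1\le k<H$. Apply (3), using $k/L\le2/\sqrt L$. □

### 3.1.2 A word that is irreversible at every lag

We use McDiarmid's inequality (Surveys in Combinatorics, 1989). Suppose $Z$ depends on $s$ independent variables, and changing one of them changes $Z$ by at most $\delta$. Then each of the events $Z-\mathbb EZ\ge u$ and $Z-\mathbb EZ\le-u$ has probability at most $\exp(-2u^2/(s\delta^2))$.

The construction gives each pair of letter groups its own periodic clock. With $r$ groups there are about $r^2/2$ clocks, which is the source of the square root.

**Lemma 7.** *For all sufficiently large $L$, there is a word of length $L$ on $600\lceil5\sqrt{\log L}\rceil$ letters with $\nu(c)<L/2$.*

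**Proof:** Let $r=\lceil5\sqrt{\log L}\rceil$ and $R=\binom r2$. Assign the first $R$ odd primes $p_{ab}$ to the pairs $a<b$ in $[r]$. For large $L$, we have $R\ge12\log L$, and Chebyshev's estimate gives $p_{ab}\le r^3$.

*Step 1: Frequencies.* Put $\theta_{ab}=2\pi u_{ab}/p_{ab}$, where the $u_{ab}$ are independent and uniform in $[p_{ab}-1]$. If $p_{ab}\nmid k$, then $\mathbb E\sin^2(k\theta_{ab})\ge1/2$.

At most $\log L\le R/4$ of the primes divide a given $k\in[L]$. Thus $\sum_{a<b}\sin^2(k\theta_{ab})$ has mean at least $3R/8$. It falls below $R/8$ with probability at most $e^{-R/8}\le L^{-3/2}$. By a union bound, we can fix frequencies with

$$\sum_{a<b}\sin^2(k\theta_{ab})\ge R/8\qquad\text{for all }k\in[L]. \tag{6}$$

Extend them by $\theta_{ba}=-\theta_{ab}$ and $\theta_{aa}=0$.

*Step 2: Bounded signals.* For $a<b$, put $s_{ab}(j)=\cos(j\theta_{ab})$ and $s_{ba}(j)=\sin(j\theta_{ab})$. Combine these by a complex Riesz product, a device of Salem and Zygmund:

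$$\eta_a(j)=\operatorname{Im}\prod_{b\ne a}\frac{1+i\,s_{ab}(j)/\sqrt r}{\sqrt{1+1/r}}.$$

Then $|\eta_a|\le1$. As a polynomial in the $s_{ab}$, the function $\eta_a$ is multilinear and has no constant term. Its linear coefficients all equal

$$\beta=r^{-1/2}(1+1/r)^{-(r-1)/2},\qquad\text{so}\quad \beta^2\ge\frac1{er}.$$

For $a\ne b$, the sequence $j\mapsto\eta_a(j)\eta_b(j+k)$ involves fewer than $2r$ primes. Their product is a period, and it is at most $r^{6r}\le\sqrt L$ for large $L$.

Over this period, the residues of $j$ modulo these primes are independent and uniform, by the Chinese remainder theorem. Each sine and cosine has mean zero, and $\eta_a$ and $\eta_b$ share only the prime assigned to $\{a,b\}$. On averaging, only the term $\beta^2s_{ab}(j)s_{ba}(j+k)$ survives. Its mean is $\frac12\beta^2\sin(k\theta_{ab})$. Hence

$$\Big|\sum_{j=1}^{L-k}\eta_a(j)\eta_b(j+k)-(L-k)\frac{\beta^2}2\sin(k\theta_{ab})\Big|\le2\sqrt L. \tag{7}$$

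*Step 3: Letters.* Independently for each $j\in[L]$, draw $c_j=(a_j,\epsilon_j,\zeta_j)$ as follows:

- $a_j$ is uniform in $[r]$.
- $\epsilon_j\in\{-1,1\}$ has conditional mean $\eta_{a_j}(j)$.
- $\zeta_j$ is uniform in $[300]$ and independent of $(a_j,\epsilon_j)$.

There are $600r$ possible letters. In (3), use the antisymmetric matrix

$$g_k\big((a,\epsilon,\zeta),(b,\epsilon',\zeta')\big)=\epsilon\epsilon'\sin(k\theta_{ab}).$$

We have $\mathbb E\lambda_k\le(1-k/L)/(300r)$. By (6) and (7), for large $L$,

$$\mathbb E\langle g_k,P_k\rangle\ge\Big(1-\frac kL\Big)\frac{\beta^2R}{8r^2}-\frac2{\sqrt L}\ge\frac{1-k/L}{50r}-\frac2{\sqrt L}.$$

Therefore $Z_k=\lambda_k-\frac13\langle g_k,P_k\rangle$ satisfies

$$\mathbb EZ_k\le-\frac{1-k/L}{300r}+\frac1{\sqrt L}.$$

One letter affects at most two edges, so changing it changes $Z_k$ by at most $3/L$. Thus $Z_k$ exceeds its mean by $3\sqrt{\log L/L}$ with probability at most $L^{-2}$. Some word avoids all $L$ of these events. For that word and every $k\in[L]$, (3) gives

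$$\frac{2\nu_k}L\le\Big(1-\frac kL\Big)\Big(1-\frac1{300r}\Big)+4\sqrt{\frac{\log L}L}<1$$

once $L$ is large. □

### 3.1.3 The trade-off between labels and window length

Condition (2) depends on $n$ and $m$ only through $\kappa=n/m$. Let $N_q(\kappa)$ be the least $N$ for which some $c\in[q]^{N-1}$ satisfies (2).

No labelling allows a window shorter than $\lfloor2\kappa\rfloor+1$. For $\kappa\ge1/2$, pairwise distinct labels attain this length, since they give $\nu=0$. Let $q_*(\kappa)$ be the least number of labels that attains it.

**Theorem 2.** *As $\kappa\to\infty$, the following hold.*

*(a) For every fixed $q\ge2$,*

$$N_q(\kappa)=\Big(\frac{2q}{q-1}+o(1)\Big)\kappa.$$

*(b) For an absolute constant $C$,*

$$\Big(\frac12-o(1)\Big)\sqrt{\frac{\log\kappa}{\log\log\kappa}}\ \le\ q_*(\kappa)\ \le\ C\sqrt{\log\kappa}.$$

*Under Assumption 1, these are the thresholds both for generic reconstruction and for generic universality of labelled AttnPINNs.*

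**Proof:** (a) Apply Lemma 6, letting first $L\to\infty$ and then $\ell\to\infty$. This gives $2\nu(c)/L\ge1+1/q-o(1)$, uniformly in $c$.

For independent uniform letters, $\mathbb E\lambda_k\le1/q$ for every $k\in[L]$. McDiarmid's inequality and a union bound give a word with $\lambda_k\le1/q+3\sqrt{\log L/L}$ for all these $k$. Taking $g=0$ in (3) gives the matching upper bound on $\nu$. Hence

$$\max_{c\in[q]^{N-1}}\big(N-\nu(c)\big)=\Big(\frac{q-1}{2q}+o(1)\Big)N.$$

Comparison with (2) proves (a).

(b) Let $L=\lfloor2\kappa\rfloor$. The word from Lemma 7 satisfies $N-\nu(c)>L/2+1>\kappa$. This proves the upper bound.

Now put $q=\max\{q_*,2\}$ and take $c\in[q]^L$ satisfying (2). Then

$$\nu(c)<L+1-\kappa\le L/2+1.$$

If $L\ge(2q)^{8q^2+2}$, Lemma 6 with $\ell=4q^2+1$ would give

$$\nu(c)\ge\frac L2\Big(1+\frac1{4q}\Big)\ge\frac L2+1,$$

a contradiction. Thus $\log L<(8q^2+2)\log(2q)$. The upper bound already proved gives $\log(2q)\le(\frac12+o(1))\log\log L$, and the lower bound follows.

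The last assertion is Theorem 1 combined with Lemma 1. □

## 3.2 Examples

**Example 1: Scalar equations in one space dimension.** With $q=1$, we have $N-\nu=2$ for every $N$. For $m=1$ and $n=2$, condition (2) therefore fails at every window length.

One bit per token restores generic reconstruction at $N=5$, the length used in [1] for the Allen–Cahn and Burgers equations. The word $c=1122$ has $\nu=2$, so (2) holds.

The failure for $q=1$ concerns uniform approximation for an open set of pre-trained networks. It makes no claim about the particular networks trained in [1].

**Example 2: Periodic and coarse clocks.** The labels $c_j=j\bmod q$ give $L-q$ loops at lag $q$, when $L\ge q$. Labelling $q$ consecutive blocks gives at least $L-q$ loops at lag $1$.

In both cases $N-\nu\le q+1$. For scalar signals, these two encodings need at least $n$ labels however long the window is. The labelling in Lemma 7 needs only $O(\sqrt{\log n})$.

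**Example 3: Shuffling half of a Takens window.** Take $m=1$, $N=2n+1$ and

$$c=(1,2,\dots,n-1,n,n,\dots,n).$$

The only cycles are loops, and $\nu=n$. Thus the oldest $n+1$ readings may be shuffled arbitrarily without losing generic reconstruction.

No larger class of readings may be shuffled. If a label occurs $s$ times in $c$, cutting the walk $c_1,\dots,c_L$ at its occurrences gives $\nu_1\ge s-1$. Condition (2) then forces $s\le n+1$.

## 4.1 Summary

- Generic reconstruction from a partially labelled window is decided by its length and one combinatorial invariant, the cycle number $\nu(c)$.
- A fixed alphabet of $q$ labels multiplies the optimal window length asymptotically by $q/(q-1)$.
- Keeping the Takens length $2n+1$ takes $(\frac12+o(1))\log_2\log n$ positional bits per token, compared with about $\log_2n$ for full time stamps.

## 4.2 Future work

- Close the remaining factor of order $\sqrt{\log\log n}$ in Theorem 2(b).
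- Find explicit words with smaller constants. Lemma 7 is probabilistic and saves labels only in high dimension.
- Bound the noise sensitivity and network size of the decoder. The results here concern injectivity and approximation, and do not address conditioning or training.
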